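# Homoscedastic noise can be the worst case for high-rank PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Balzano and Fessler showed that, for a signal subspace of fixed dimension, PCA performs best when a given average noise variance is shared equally among the samples. This paper studies how far that principle extends in the subspace dimension $k$, for $n$ Gaussian samples in $\mathbb R^d$ with bounded noise variances and $n/d\to c$. When $d-k=o(d)$ and $c>1$, as in hyperplane fitting, we find the asymptotic error explicitly and show that the principle can reverse completely. For equal signal amplitudes, homoscedastic noise is the worst case at every noise level if and only if $c\le2$. In that range no mean-preserving spread of the variances can hurt, and unweighted PCA is asymptotically minimax. We also find the threshold for unequal amplitudes and, for every $c>1$, the exact worst-case error at a given average variance. When $k$ and $d-k$ are both proportional to $d$, the amplitudes are equal and $\lim k/n<1$, homoscedastic noise is never the best case. To first order in the noise level, it is then the worst case exactly when $(d-k)(2n-k)\le(n-k)(2k-n)$ holds asymptotically.

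## 1. Introduction

Principal Component Analysis (PCA) estimates a $k$-dimensional subspace by the span of the $k$ leading eigenvectors of the sample covariance matrix. The samples often differ in quality, and it is then tempting to summarize them by their average noise variance. Hong, Balzano and Fessler [9, Theorem 2] proved that this summary is always optimistic when $k$ is fixed. Their inequality holds for every sample-to-dimension ratio, signal strength and distribution of noise variances. This paper shows that it depends essentially on the one parameter they held fixed, the rank.

### 1.1. High-rank, heteroscedastic data

PCA is also used to find a few linear relations among many variables. Total least squares [6], for example, fits a hyperplane, so that $k=d-1$. The quantity of interest is then the normal space, which is estimated by the trailing eigenvectors.

A very noisy sample acts differently in the two problems. It can displace a leading eigenvector altogether, whereas it deprives the trailing eigenvectors of only about one direction. Concentrating the noise on a few samples may therefore help at high rank. We ask when *every* departure from homoscedasticity helps, and how large the error can be otherwise.

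### 1.2. Contributions of this paper

All results concern the Gaussian model of Section 2.1. For $d-k=o(d)$ and $c>1$, we obtain the following.

- An explicit expression for the asymptotic error, including its phase transition (Theorem 1).
- A reversal of [9, Theorem 2]. Homoscedastic noise is the worst case at every noise level exactly when, asymptotically,
$$n-d\ \le\ \Big(\sum_j\theta_j^{-2}\Big)^2\Big/\sum_j\theta_j^{-4},$$
where the $\theta_j$ are the signal amplitudes. The error is then monotone in the convex order of the noise distribution (Theorem 2).
- The best possible lower bound on recovery in terms of the average noise variance (Theorem 3).
- For equal amplitudes, asymptotic minimaxity of unweighted PCA at every noise level if and only if $c\le 2$ (Corollary 1).

For equal amplitudes we also treat lower ranks. The subspace-recovery inequality of [9] extends to $k=o(d)$ (Proposition 1). It fails when $k$ and $d-k$ are both proportional to $d$ and $\lim k/n<1$. There we determine the worst case to first order in the noise level (Theorem 4).

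### 1.3. Relationship to previous works

The closest work is [9], which builds on the finite-rank theory of [3]. Optimally weighted PCA [10] and the information-theoretic limits in [2] also concern fixed rank, and they benefit from heteroscedasticity by treating the samples unequally. Here the benefit accrues to unweighted PCA. Ferreira and Metz [5] report that broadening a variance profile can lower the detection threshold in a rank-one spiked Wigner model. The analysis in [15] concerns variances that differ across coordinates. We know of no earlier result identifying the least favorable distribution of sample variances at high rank.

With homoscedastic noise, our model is a spiked covariance model with spikes below the bulk. Such spikes are studied in [1], and eigenvector overlaps for general population spectra in [11]. Several of our tools are standard. Lemma 1 is a version of the deterministic equivalent for variance profiles [8]. Lemma 2 uses Gordon's comparison theorem [7]. Locating an edge by inverting a Stieltjes transform goes back to [14], and it is central in [9].

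### 1.4. Organization of the paper

Section 2 gives the model and the results. Section 3 evaluates them in examples. Sections 4–6 contain the proofs, and Section 7 discusses what remains open.

## 2. Main results

### 2.1. Model for heteroscedastic data

As in [9], the samples are
$$y_i=U\Theta z_i+\eta_i\varepsilon_i\in\mathbb R^d,\qquad i=1,\dots,n,$$
where $U\in\mathbb R^{d\times k}$ has orthonormal columns and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_k)$. We take all $z_i\in\mathbb R^k$ and $\varepsilon_i\in\mathbb R^d$ to be independent and standard normal. Put $m=d-k\ge1$. As $n\to\infty$, we assume:

- $n/d\to c\in(0,\infty)$, $k/n\to\rho$ and $m/n\to\mu$, so that $\rho+\mu=1/c$.
- The squared amplitudes $a_j=\theta_j^2$ lie in a fixed interval $[a_{\min},a_{\max}]\subset(0,\infty)$, and their empirical distribution converges to $H$.
- The noise variances $v_i=\eta_i^2$ are uniformly bounded, and their empirical distribution converges to $\nu$.

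A *noise distribution* is thus any compactly supported probability measure $\nu$ on $[0,\infty)$. Its average variance is $\bar v=\int v\,d\nu$, and $\delta_{\bar v}$ is the homoscedastic case. We choose units so that $\int a^{-1}dH=1$, and we write
$$\chi=\int a^{-2}dH\ge1,\qquad \tau=c-1 .$$
*Equal amplitudes* means that all $a_j=1$, which gives $\chi=1$.

Let $P=UU^\top$. Let $\hat P=\hat U\hat U^\top$ project onto the $k$ leading eigenvectors of $S=n^{-1}\sum_i y_iy_i^\top$. The error of PCA is
$$\mathcal E_n=\frac1m\operatorname{tr}\{(I-P)\hat P\}=\frac1{2m}\|\hat P-P\|_F^2\in[0,1].$$
For a hyperplane, this is the squared sine of the angle between the true and estimated normals. The overall recovery of [9, Corollary 1] is $\|\hat U^\top U\|_F^2/k=1-(m/k)\mathcal E_n$, so the two criteria rank noise settings in the same way.

### 2.2. Asymptotic error at nearly full rank

If $\int(1+v)^{-1}d\nu>1/c$, let $\beta\in(1,c]$ be the unique solution of
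$$\int\frac{d\nu(v)}{\beta+v}=\frac1c ,$$
and define
$$\omega=c-\beta,\qquad W=\frac{\int v(\beta+v)^{-2}d\nu}{\int(\beta+v)^{-2}d\nu},\qquad r(\nu)=(1+\chi W)\frac{\tau-2\omega}{\tau-\omega}-\chi\omega. \tag{1}$$
Otherwise put $r(\nu)=0$.

**Theorem 1 (Recovery of the normal space).** *Suppose that $m=o(d)$ and $c>1$. Then, in probability,*
$$\mathcal E_n\to\mathcal E(\nu)=1-\max\{r(\nu),0\}.$$

### 2.3. Homoscedastic noise as a special case

For $\nu=\delta_{\bar v}$ with $\bar v<\tau$, we have $\omega=W=\bar v$. Hence
$$\mathcal E(\delta_{\bar v})=\frac{\bar v(1+\chi\bar v)}{\tau-\bar v}\quad\text{if } 2\bar v+\chi\bar v^2<\tau, \tag{2}$$
and $\mathcal E(\delta_{\bar v})=1$ otherwise.

### 2.4. Homoscedastic noise as the worst case

We call $\nu'$ a *mean-preserving spread* of $\nu$ if $\int f\,d\nu\le\int f\,d\nu'$ for every convex $f$. Every distribution with mean $\bar v$ is a mean-preserving spread of $\delta_{\bar v}$.

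**Theorem 2 (Reversal).** *Suppose that $m=o(d)$ and $c>1$.*

a) *Let $\chi(c-1)\le1$, and let $\nu'$ be a mean-preserving spread of $\nu$. Then $\mathcal E(\nu')\le\mathcal E(\nu)$, with strict inequality if $\nu'\ne\nu$ and $\mathcal E(\nu)<1$. In particular, homoscedastic noise maximizes the error for every average variance.*

b) *Let $\chi(c-1)>1$. For all sufficiently small $\bar v>0$, some two-valued noise distribution with mean $\bar v$ has a larger error than $\delta_{\bar v}$.*

The next theorem gives the worst case on both sides of this threshold.

**Theorem 3 (Sharp bound on the error).** *Suppose that $m=o(d)$, $c>1$ and $\bar v>0$. If $2\bar v+\chi\bar v^2\ge\tau$, the largest error among noise distributions with mean $\bar v$ is $1$. Otherwise it is*
$$\mathcal E^*(\bar v)=\min\Big\{1,\max_{0<\omega\le\bar v}E(\omega)\Big\},$$
*where*
$$E(\omega)=\frac{\omega}{\tau-\omega}\Big\{1+\chi\omega+\frac{\chi c(\tau-2\omega)(\bar v-\omega)}{c\bar v-\omega^2}\Big\}. \tag{3}$$
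*For a maximizing $\omega$, this value is attained by*
$$\nu=(1-p)\delta_0+p\,\delta_{\bar v/p},\qquad \bar v/p=\bar v+(\bar v-\omega)(c-\omega)/\omega. \tag{4}$$

These results also determine when it is harmless, in the worst case, to ignore heteroscedasticity. The risk of a rank-$k$ projection estimator $\tilde P$ is $\sup_U\mathrm E\operatorname{tr}\{(I-P)\tilde P\}/m$. Spherical PCA [12] is PCA applied to the vectors $y_i/\|y_i\|$.

**Corollary 1 (Minimaxity).** *Suppose that $m=o(d)$, $c>1$, the amplitudes are equal and $\bar v>0$.*

a) *When all $v_i=\bar v$, every estimator, even one that knows the variances, has risk at least $\mathcal E(\delta_{\bar v})-o(1)$.*

b) *For every $\nu$ with mean $\bar v$, the limiting risk of spherical PCA is at most $\mathcal E(\delta_{\bar v})$.*

*Thus $\mathcal E(\delta_{\bar v})$ is the minimax limiting risk over noise distributions with mean $\bar v$. Unweighted PCA attains it for every $\bar v$ if and only if $c\le2$.*

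### 2.5. Lower ranks

The inequality of [9] survives as long as the rank is sublinear.

**Proposition 1 (Sublinear rank).** *Suppose that $1\le k=o(d)$ and the amplitudes are equal. Let the $v_i$ take finitely many positive values, each in a positive limiting proportion. Then $\|\hat U^\top U\|_F^2/k$ converges in probability to the positive part of the subspace recovery expression in [9, Theorem 1]. In particular, homoscedastic noise maximizes this limit for a given average variance.*

For proportional ranks, let $0<\rho<1$ and $\mu>0$. For $0\le u<u_*=\min(\mu,\sqrt\rho-\rho)$, put $J=(\rho+u)(\mu-u)$. The map $u\mapsto u/J$ increases from $0$ to some $v_*\le\infty$. Define
$$\varphi(u/J)=\frac{J(J+u)}{\mu(1-\rho-u)(\rho\mu+u^2)},\qquad \varphi(v)=\frac1{\mu v}\quad\text{for } v\ge v_*. \tag{5}$$
In particular, $\varphi(0)=\rho/(1-\rho)$.

**Theorem 4 (Proportional rank).** *Suppose that $0<\rho<1$, $\mu>0$ and the amplitudes are equal. Then $\mathcal E_n$ converges in probability to a constant $\mathcal E(\nu)$, and the following hold.*

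a) *For every $\bar v>0$, we have $\mathcal E(\delta_{\bar v})>0$, while the infimum of $\mathcal E(\nu)$ over $\nu$ with mean $\bar v$ is $0$.*

b) *As $\bar v\to0$, we have $\mathcal E(\nu)=\int v\varphi(v)\,d\nu+o(\bar v)$, uniformly over $\nu$ with mean $\bar v$.*

c) *As $\bar v\to0$, the ratio $\sup_\nu\mathcal E(\nu)/\mathcal E(\delta_{\bar v})$, with the supremum over the same $\nu$, tends to $\Gamma=\max\varphi/\varphi(0)$. Moreover, $\Gamma=1$ if and only if*
$$\mu(2-\rho)\le(1-\rho)(2\rho-1). \tag{6}$$
*In that case $\varphi(v)<\varphi(0)$ for all $v>0$.*

## 3. Impact of parameters

The examples in this section have equal amplitudes.

### 3.1. Impact of the noise distribution

Fit a hyperplane with $c=2$ and $\bar v=1/2$. Formula (1) gives the following errors.

| Noise variances | Asymptotic error |
|---|---|
| All equal to $1/2$ | $1$ |
| Half $0$, half $1$ | $0.894$ |
| 90% at $0$, 10% at $5$ | $0.283$ |

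Homoscedastic noise destroys recovery here, while both heteroscedastic settings permit it.

### 3.2. Impact of the sample-to-dimension ratio

Let a small fraction $p$ of the samples have variance $v$, and let the others be noiseless. Expanding (1) to first order in $p$ gives the error
$$pv\cdot\frac{c^2(1+v)}{(c-1)(c+v)^2}.$$
The second factor is the cost per unit of average variance. It decreases on $[0,\infty)$ exactly when $c\le2$, and otherwise it peaks at $v=c-2$.

As $c\to\infty$, the homoscedastic error vanishes, but (3) gives $\mathcal E^*(\bar v)\to\min(1,\bar v/4)$. Thus more samples do not remove the worst-case error of unweighted PCA.

### 3.3. Impact of the rank

As $\mu\to0$, condition (6) becomes $c\le2$, in agreement with Theorem 2. It also holds for normal spaces of substantial dimension. For example, it holds when $k:d:n=15:17:20$.

## 4. Proof of Theorem 1

We first find the spectral measure of the normal space. We then show that its only possible atom at or below the edge of the bulk has mass $r(\nu)$ and is carried by the trailing eigenvectors.

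### 4.1. Obtain equations for the spectral measures

After a rotation, $U$ consists of the first $k$ coordinate vectors. Put $a_j=0$ for $j>k$. The entries $y_{ij}$ are then independent $\mathcal N(0,a_j+v_i)$.

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $S$, with unit eigenvectors $\hat u_l$. Put $\pi^{(j)}=\sum_l\hat u_{lj}^2\delta_{\lambda_l}$ and
$$\pi_\parallel^n=\frac1k\sum_{j\le k}\pi^{(j)},\qquad \pi_\Theta^n=\frac1k\sum_{j\le k}a_j\pi^{(j)},\qquad \pi_\perp^n=\frac1m\sum_{j>k}\pi^{(j)}.$$
The Stieltjes transform of a measure $\pi$ is $s(z)=\int(\lambda-z)^{-1}d\pi(\lambda)$.

**Lemma 1.** *For any $\rho,\mu\ge0$, these measures converge weakly in probability to deterministic measures $\pi_\parallel,\pi_\Theta,\pi_\perp$. In terms of their Stieltjes transforms, put*
$$\gamma_0=\rho s_\parallel+\mu s_\perp,\quad \gamma_1=\rho s_\Theta,\quad w(v)=\frac1{1+\gamma_1+v\gamma_0},\quad M_j=\int v^jw(v)\,d\nu . \tag{7}$$
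*Then, on $\mathbb C\setminus[0,\infty)$,*
$$s_\parallel=\int\frac{dH(a)}{aM_0+M_1-z},\qquad s_\Theta=\int\frac{a\,dH(a)}{aM_0+M_1-z},\qquad s_\perp=\frac1{M_1-z}. \tag{8}$$

*Proof.* Fix $z<0$. Put $x_i=y_i/\sqrt n$, $Q=(S-z)^{-1}$ and $Q_i=(S-x_ix_i^\top-z)^{-1}$. The difference
$$(Q_i)_{jj}-Q_{jj}=\frac{(Q_ix_i)_j^2}{1+x_i^\top Q_ix_i}$$
is $O(1/n)$ in $L^2$. The Efron–Stein inequality therefore gives $\operatorname{Var}Q_{jj}=O(1/n)$, uniformly in $j$.

Given $Q_i$, the quadratic form $x_i^\top Q_ix_i$ has variance $O(1/n)$. Hence $1+x_i^\top Q_ix_i$ is within $O(n^{-1/2})$ in $L^2$ of
$$1/w_i:=1+n^{-1}\sum_j(a_j+v_i)\mathrm EQ_{jj}.$$
Now take expectations in the identity
$$1+zQ_{jj}=\sum_i\frac{(Q_ix_i)_j\,x_{ij}}{1+x_i^\top Q_ix_i}.$$
Each numerator is $O(1/n)$ in $L^2$ and has mean $(a_j+v_i)\mathrm E(Q_i)_{jj}/n$. Thus, uniformly in $j$,
$$\mathrm EQ_{jj}=\Big\{n^{-1}\sum_i(a_j+v_i)w_i-z\Big\}^{-1}+O(n^{-1/2}).$$

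The expected measures have bounded first moments, so they are tight. Every subsequential limit satisfies (7)–(8) for $z<0$. For large negative $z$, these equations define a contraction in $(M_0,M_1)$, so the limit is unique. The variance bound gives convergence in probability, and analytic continuation extends the equations. ∎

For the rest of Section 4, we have $\mu=0$ and $\rho=1/c<1$.

### 4.2. Exclude small signal eigenvalues

Let $S_\parallel$ be the upper left $k\times k$ block of $S$. By interlacing, $\lambda_k\ge\lambda_{\min}(S_\parallel)$.

**Lemma 2.** *Suppose that (7) and the first two equations of (8) have a solution with $\gamma_0,\gamma_1>0$ at a real point $z>0$, and that $a_{\min}M_0+M_1>z$. Then $\lambda_{\min}(S_\parallel)\ge z-o_P(1)$.*

*Proof.* Let $D=\operatorname{diag}(\eta_i)$, and let $G,G'$ be independent standard normal $k\times n$ matrices. Then $\{n\lambda_{\min}(S_\parallel)\}^{1/2}$ has the law of $\min_u\max_e(u^\top\Theta Ge+u^\top G'De)$, over unit vectors $u$ and $e$. With further independent standard normal variables and vectors, define
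$$X_{ue}=u^\top\Theta Ge+u^\top G'De+\|\Theta u\|\zeta+\|De\|\zeta',$$
$$\tilde X_{ue}=\xi^\top\Theta u+\|De\|\,\xi'^\top u+e^\top(\|\Theta u\|h+Dh').$$
The covariance of $X$ at $(u,e),(u',e')$ exceeds that of $\tilde X$ by
$$(\|\Theta u\|\|\Theta u'\|-\langle\Theta u,\Theta u'\rangle)(1-\langle e,e'\rangle)+(1-\langle u,u'\rangle)(\|De\|\|De'\|-\langle De,De'\rangle).$$
This is nonnegative, and it vanishes when $u=u'$. Under these conditions, Gordon's theorem [7] says that $\min_u\max_eX_{ue}$ stochastically dominates $\min_u\max_e\tilde X_{ue}$. The terms containing $\zeta,\zeta'$ are uniformly $O_P(1)$, so it suffices to bound $\tilde X$.

Given $u$, put $p=\|\Theta u\|^2$ and choose $e_i\propto w(v_i)(\sqrt p\,h_i+\eta_ih_i')$. Write
$$T=pM_0+M_1,\qquad\alpha=\int(p+v)w^2d\nu,\qquad \alpha'=\int v(p+v)w^2d\nu .$$
The law of large numbers gives, uniformly in $u$,
$$\frac{\tilde X_{ue}}{\sqrt n}=\frac{T+\langle u,q\rangle}{\sqrt\alpha}+o_P(1),\qquad q=\frac{\sqrt\alpha\,\Theta\xi+\sqrt{\alpha'}\,\xi'}{\sqrt n}.$$
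Only finitely many empirical averages are involved, which explains the uniformity.

Put $b_j=a_jM_0+M_1-z$, which is bounded away from zero. Then $\sum_jb_ju_j^2=T-z$. Also, by (7)–(8),
$$\sum_jq_j^2/b_j=\alpha\gamma_1+\alpha'\gamma_0+o_P(1)=T-\alpha+o_P(1),$$
where we used $w(\gamma_1+v\gamma_0)=1-w$. By Cauchy–Schwarz,
$$|\langle u,q\rangle|\le\sqrt{(T-z)(T-\alpha)}+o_P(1)\le T-\sqrt{z\alpha}+o_P(1).$$
Hence $\tilde X_{ue}/\sqrt n\ge\sqrt z-o_P(1)$ for all $u$. ∎

### 4.3. Reduce to a scalar equation

Let $b=\inf\operatorname{supp}\pi_\parallel$. We have $a_{\min}\pi_\parallel\le\pi_\Theta\le a_{\max}\pi_\parallel$, so $\gamma_0$ and $\gamma_1$ are analytic, positive and increasing on $(-\infty,b)$. There, $M_0$ and $M_1$ are analytic and nonincreasing, and $M_1-z$ is strictly decreasing.

By (8) and Stieltjes inversion, the restriction of $\pi_\perp$ to $(-\infty,b)$ is zero unless $M_1(z_0)=z_0$ for some $z_0<b$. In that case it is one atom at $z_0$, with mass $1/\{1-M_1'(z_0)\}$.

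Because $m=o(d)$, the eigenvalue distribution of $S$ converges to $\pi_\parallel$. Hence $\lambda_{k+1}\le b+o_P(1)$. Now $1-\mathcal E_n$ is the mass that the $m$ trailing eigenvectors contribute to $\pi_\perp^n$, so
$$1-\mathcal E_n\le\pi_\perp([0,b])+o_P(1). \tag{9}$$

Equations (8) continue analytically along the interval
$$\mathcal D=\{z<b:a_{\min}M_0+M_1>z\}.$$
On $\mathcal D$, put
$$g=M_0\gamma_0,\qquad X=\frac{M_1-z}{M_0}>-a_{\min},\qquad x=\frac{1+\gamma_1}{\gamma_0}\ge a_{\min}.$$
Then (7)–(8) give
$$g=\rho\int\frac{dH(a)}{a+X}=\int\frac{d\nu(v)}{v+x}.$$
We regard these as defining decreasing analytic functions $X(g)>-a_{\min}$ and $x(g)>0$ on an open interval with left endpoint $0$. Set
$$t(g)=\rho\int\frac{a\,dH}{a+X(g)}+\int\frac{v\,d\nu}{v+x(g)}-\rho .$$
On $\mathcal D$, this equals $M_0\gamma_1+M_1\gamma_0-\rho$. Equations (7)–(8) also give
$$M_0(1+\gamma_1)+M_1\gamma_0=1,\qquad M_0\gamma_1+(M_1-z)\gamma_0=\rho.$$
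Consequently
$$M_0=1-\rho-t,\qquad z=\Lambda(g):=\frac{t(g)\{1-\rho-t(g)\}}{g}. \tag{10}$$

Differentiation gives
$$t'(g)=\frac{\int a(a+X)^{-2}dH}{\int(a+X)^{-2}dH}+\frac{\int v(v+x)^{-2}d\nu}{\int(v+x)^{-2}d\nu}.$$
The second term is a weighted mean of $v$. Its derivative in $x$ is $-2$ times the weighted covariance of $v$ and $1/(v+x)$, and so is nonnegative. The same holds for the first term. Since $X$ and $x$ decrease in $g$, the function $t$ is increasing and concave.

Our choice of units makes $X=0$ equivalent to $g=\rho$. At that point $x=\beta$, and
$$t=\rho\omega,\qquad t'=1/\chi+W,\qquad 1-\rho-t=\rho(\tau-\omega).$$
Therefore
$$\Lambda'(\rho)=(1/\chi+W)(\tau-2\omega)-\omega(\tau-\omega)=(\tau-\omega)\,r(\nu)/\chi. \tag{11}$$

### 4.4. Identify the recovery

**Case 1: $M_1(z_0)=z_0$ for some $z_0<b$.** Then $0\le z_0\in\mathcal D$ and $g(z_0)=\rho$. Since $M_0>0$, we have $\omega<\tau$, so $\beta>1$ and (1) applies. At $z_0$,
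$$g'=-\rho\chi X'=\rho\chi(1-M_1')/M_0 .$$
Differentiating $z=\Lambda\{g(z)\}$ and using (11) now shows that the atom has mass $1/(1-M_1')=r(\nu)$. In particular, $r(\nu)>0$.

There is no atom at $b$. Indeed, $\pi_\perp(\{b\})=\lim_{z\uparrow b}(b-z)s_\perp(z)$, and $|M_1-z|\ge z-z_0$ for $z_0<z<b$. So (9) gives $1-\mathcal E_n\le r(\nu)+o_P(1)$.

Conversely, choose $z_1\in\mathcal D$ with $z_1>z_0$. Lemma 2 gives $\lambda_k\ge z_1-o_P(1)$. With probability tending to one, all eigenvalues below $(z_0+z_1)/2$ are therefore among the $m$ smallest. Hence $1-\mathcal E_n\ge r(\nu)-o_P(1)$.

**Case 2: $M_1(z)>z$ for all $z<b$.** Now $\mathcal D=(-\infty,b)$, $X>0$ and $g<\rho$. By (10), $g(z)$ is injective. It tends to zero as $z\to-\infty$, so it increases to a limit $g_b\le\rho$, and $\Lambda'\{g(z)\}>0$. The bounds $x\ge a_{\min}$ and $X\ge0$ show that $t$ and $\Lambda$ are analytic near $g_b$.

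We have $g\Lambda'=t'(1-\rho-2t)-\Lambda$. If $t>0$, then $\Lambda=tM_0/g>0$, and so $1-\rho-2t>0$. Thus $M_0\ge(1-\rho)/2$ throughout $\mathcal D$.

If $\Lambda'(g_b)$ were positive, then $g(z)$ would extend analytically through $b$ with real values. So would $\rho s_\parallel=g/M_0$, contradicting $b\in\operatorname{supp}\pi_\parallel$. Hence $\Lambda'(g_b)=0$.

Suppose that $r(\nu)>0$. Then $\tau>2\omega$, so $t\le\rho\omega<(1-\rho)/2$ on $(0,\rho]$. The function $N=t(1-\rho-t)$ is therefore concave there, and $g^2\Lambda'=gN'-N$ is nonincreasing. By (11), this forces $\Lambda'(g_b)>0$, a contradiction. Hence $r(\nu)\le0$.

Finally,
$$\pi_\perp(\{b\})=\lim_{z\uparrow b}\frac{b-z}{M_0X}=0.$$
This is immediate if $g_b<\rho$. If $g_b=\rho$, it holds because $b-z=o(\rho-g)$, while $X$ has order $\rho-g$. Thus $\pi_\perp([0,b])=0$, and (9) gives $\mathcal E_n\to1$. ∎

**Remark 1.** The conclusion depends on $S$ only through the limit of $\pi_\perp^n$ and the bounds on $\lambda_k$ and $\lambda_{k+1}$. It therefore persists under symmetric perturbations of operator norm $o_P(1)$.

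## 5. Proofs of Theorems 2 and 3 and Corollary 1

Put
$$\psi(v)=\frac1{\beta+v},\qquad I_j=\int\psi^jd\nu,\qquad K=cI_2,\qquad y=\beta-1=\tau-\omega.$$
Since $I_1=1/c$ and $\psi\le1/\beta$, Cauchy–Schwarz gives
$$1/c\le K\le1/\beta,\qquad I_3/I_2\ge K. \tag{12}$$

### 5.1. Differentiate along a spread

We prove Theorem 2a. We may assume that $\nu'\ne\nu$ and $r(\nu)>0$. Since $W=1/K-\beta$, formula (1) becomes
$$\frac r\chi=\frac{2y-\tau}{yK}-y-\epsilon\Big(2-\frac\tau y\Big),\qquad \epsilon=1-\frac1\chi .$$
The hypothesis $\chi\tau\le1$ says that $\epsilon\le1-\tau$.

Let $\Delta=\nu'-\nu$, and differentiate along the path $\nu+u\Delta$, $0\le u\le1$. Then
$$\dot y=\frac1{I_2}\int\psi\,d\Delta,\qquad \dot K=c\int\psi^2d\Delta-2cI_3\dot y .$$
Convexity of $\psi$ gives $\dot y\ge0$. Thus $2y>\tau$ along the whole path. Also $y<\tau$, because the common mean is positive. Substitution gives
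$$\frac{yK^2}{c\chi}\,\dot r=\int(C_1\psi-C_2\psi^2)\,d\Delta,$$
where
$$C_2=2y-\tau>0,\qquad C_1=\frac\tau y-yK-\frac{\epsilon\tau K}y+2C_2\frac{I_3}{I_2}.$$

The second derivative of the integrand in $v$ is $2\psi^3(C_1-3C_2\psi)$. By (12),
$$C_1-3C_2\psi\ \ge\ F(K):=\frac\tau y-yK-\frac{(1-\tau)\tau K}{y}+(2y-\tau)\Big(2K-\frac3\beta\Big).$$
For fixed $y$, the function $F$ is affine in $K$. At the endpoints of the range in (12),
$$F(1/\beta)=\frac{(\tau-y)(\tau+3y)}{y\beta}>0,\qquad F(1/c)=\frac{2\tau^2}{cy}+\frac{3y-2\tau}{c}-\frac{3(2y-\tau)}{1+y}.$$
The last expression vanishes at $y=\tau$. For $y\le\tau$, its derivative in $y$ is less than $3/c-3(c+1)/c^2<0$. It is therefore positive for $y<\tau$.

The integrand thus has a strictly positive second derivative. Since $\nu'\neq\nu$ is a mean-preserving spread, we get $\dot r>0$. Hence $r(\nu')>r(\nu)$. ∎

### 5.2. Find the least favorable distribution

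We prove Theorem 3. Its first assertion follows from Section 2.3, so suppose that $2\bar v+\chi\bar v^2<\tau$.

For any $\nu$ with mean $\bar v$, Jensen's inequality shows that $\beta$ exists and that $0<\omega\le\bar v$. In particular $\tau>2\omega$, so (1) is increasing in $W$ for fixed $\omega$. Since $\int v\psi\,d\nu=\omega/c$, Cauchy–Schwarz gives $\int v\psi^2d\nu\ge\omega^2/(c^2\bar v)$. Hence
$$W=\frac{\beta\int v\psi^2d\nu}{1/c-\int v\psi^2d\nu}\ \ge\ \frac{(c-\omega)\omega^2}{c\bar v-\omega^2}=\omega-\frac{c\omega(\bar v-\omega)}{c\bar v-\omega^2}.$$
Substituting in (1) gives $1-r(\nu)\le E(\omega)$. Equality holds when $\nu$ has only one nonzero support point.

Conversely, fix $\omega\in(0,\bar v]$. The distribution (4) has mean $\bar v$ and satisfies $\int v(c-\omega+v)^{-1}d\nu=\omega/c$. Its root is therefore $\beta=c-\omega$, and it attains equality. Since $E$ is continuous on $[0,\bar v]$ and $E(0)=0$, the maximum is attained. This proves Theorem 3.

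For Theorem 2b, note that as $\bar v\to0$,
$$E(u\bar v)/\bar v\to u\{1+\chi\tau(1-u)\}/\tau$$
uniformly for $u\in[0,1]$. The homoscedastic case is $u=1$. If $\chi\tau>1$, the maximum is interior, and
$$\frac{\mathcal E^*(\bar v)}{\mathcal E(\delta_{\bar v})}\to\frac{(1+\chi\tau)^2}{4\chi\tau}>1. \qquad ∎$$

### 5.3. Compare with other estimators

We prove Corollary 1. Part a) is a standard Bayes argument; see also [4]. Under the uniform prior on $P$, the posterior density is proportional to $\exp\{\kappa\operatorname{tr}(PS)\}$ for some $\kappa>0$.

Work in an eigenbasis of $S$. Invariance under sign changes makes the posterior mean of $P$ diagonal. Exchanging coordinates $i$ and $j$ lowers $\operatorname{tr}(PS)$ by $(\lambda_i-\lambda_j)(P_{ii}-P_{jj})$. Pairing each $P$ with its exchanged version shows that the diagonal entries of the posterior mean are ordered like the eigenvalues. Thus PCA is a Bayes estimator. Its risk does not depend on $U$, so a) follows from Theorem 1.

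For b), chi-square concentration and $k/d\to1$ give $\|y_i\|^2=d(1+v_i)\{1+o_P(1)\}$, uniformly in $i$. After rescaling, the covariance matrix used by spherical PCA is therefore within $o_P(1)$ in operator norm of the sample covariance $S'$ of the vectors $y_i/\sqrt{1+v_i}$.

These vectors form a matrix with a standard normal upper block $G$ and an independent lower block $L$. Because $m=o(n)$,
$$\|LL^\top/n-\bar wI\|\to0\ \text{ in probability},\qquad \bar w=\int\frac v{1+v}\,d\nu .$$
By right rotational invariance of $G$, the matrix $nS'$ has the law of
$$\begin{pmatrix}GG^\top&G_1(LL^\top)^{1/2}\\(LL^\top)^{1/2}G_1^\top&LL^\top\end{pmatrix},$$
where $G_1$ consists of the first $m$ columns of $G$.

We can therefore couple $S'$, to within $o_P(1)$, to the corresponding matrix for homoscedastic variance $v'=\bar w/(1-\bar w)$. By Remark 1, the limiting error is $\mathcal E(\delta_{v'})$. Jensen's inequality gives $v'\le\bar v$, and (2) is increasing in the variance. This proves b). The final assertion follows from Theorem 2. ∎

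## 6. Proofs of Theorem 4 and Proposition 1

In this section the amplitudes are equal, so $s_\Theta=s_\parallel$.

### 6.1. Locate the cutoff

Assume the hypotheses of Theorem 4. For $\operatorname{Im}z>0$, equation (7) gives
$$|(1+v)w|\le\frac1{\rho\operatorname{Im}s_\parallel},\qquad |vw|\le\frac1{\mu\operatorname{Im}s_\perp}.$$
Suppose that $\pi_\parallel$ has an atom at $\lambda>0$. As $z\to\lambda$ vertically, $\operatorname{Im}s_\parallel\to\infty$, so $M_0+M_1\to0$. Then (8) gives $s_\parallel\to-1/\lambda$, a contradiction. The same argument excludes positive atoms of $\pi_\perp$.

Put $\lambda_-=(1-\sqrt\rho)^2$. The block $S_\parallel$ dominates a standard Wishart matrix, whose smallest eigenvalue tends to $\lambda_-$ by [13]. Hence $\lambda_k\ge\lambda_--o_P(1)$.

The measure $n^{-1}\sum_l\delta_{\lambda_l}$ converges to $\rho\pi_\parallel+\mu\pi_\perp$. We can therefore choose $q\ge\lambda_-$ so that this limit gives mass $\rho$ to $[q,\infty)$. The number of eigenvalues in $[q,\infty)$ is $k+o_P(n)$. Since $m$ has order $n$,
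$$\mathcal E_n\to\mathcal E(\nu)=\pi_\perp([q,\infty))=\frac\rho\mu\,\pi_\parallel([0,q)). \tag{13}$$

To prove a), take $\nu=(1-p)\delta_0+p\delta_{\bar v/p}$. The data lie in a space of dimension at most $k+pn+o(n)$ that contains the signal subspace. Hence $\mathcal E(\nu)\le p/\mu$, which tends to zero with $p$.

For homoscedastic noise, $\|PS(I-P)\|_F^2/n\to\rho\mu\bar v(1+\bar v)>0$. On the other hand, $\hat PS(I-\hat P)=0$ gives
$$\|PS(I-P)\|_F\le2\|S\|\,\|\hat P-P\|_F .$$
Since $\|S\|=O_P(1)$, it follows that $\mathcal E(\delta_{\bar v})>0$.

### 6.2. Pass to small noise

Take any sequence of noise distributions $\nu$ with positive means $\bar v\to0$. Along a subsequence, the probability measures $v\,d\nu/\bar v$ converge on $[0,\infty]$ to some $\hat\nu$.

Fix $z<0$. Then $M_1\le\bar v$, so $s_\perp\to-1/z$. Also $M_0-1/(1+\rho s_\parallel)\to0$. By (8), $\rho s_\parallel$ converges to the unique positive solution $\gamma$ of
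$$z=\frac1{1+\gamma}-\frac\rho\gamma . \tag{14}$$
Thus $\pi_\parallel$ converges to the Marchenko–Pastur law with ratio $\rho$, whose lower edge is $\lambda_-$.

The first moment of $\pi_\perp$ is $\bar v$, so (13) gives $\mathcal E(\nu)\le\bar v/\lambda_-\to0$. Its last expression then shows that $\pi_\parallel([0,q))\to0$. Hence $q\to\lambda_-$.

The probability measure $\hat\pi=\lambda\,d\pi_\perp(\lambda)/\bar v$ has Stieltjes transform
$$\frac{1+zs_\perp}{\bar v}=\frac{s_\perp M_1}{\bar v}\ \longrightarrow\ \int f_v(z)\,d\hat\nu(v),\qquad f_v(z)=\frac1{v\mu-z\{1+(1+v)\gamma(z)\}},$$
with $f_\infty=0$. For finite $v$, the function $f_v$ is the Stieltjes transform of a probability measure $\pi^v$ on $[0,\infty)$. To see this, take a sequence with $\hat\nu=\delta_v$, and note that $-zf_v(z)\to1$ as $z\to-\infty$. Hence $\hat\pi$ converges vaguely to $\int\pi^v\,d\hat\nu$, where $\pi^\infty=0$.

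No $\pi^v$ has an atom at $\lambda_-$, because $\gamma(\lambda_-)-\gamma(z)$ has order $\sqrt{\lambda_--z}$ as $z\uparrow\lambda_-$. Therefore
$$\frac{\mathcal E(\nu)}{\bar v}=\int_{[q,\infty)}\frac{d\hat\pi}{\lambda}\ \longrightarrow\ \int\tilde\varphi\,d\hat\nu,\qquad \tilde\varphi(v)=\int_{[\lambda_-,\infty)}\frac{d\pi^v}{\lambda}. \tag{15}$$

### 6.3. Evaluate the limit

We show that $\tilde\varphi=\varphi$. For $v=0$, equation (14) gives $f_0=\gamma-(1-\rho)/z$. Thus $\tilde\varphi(0)=\gamma(0)=\rho/(1-\rho)$.

For $v>0$, we have $\int\lambda^{-1}d\pi^v=f_v(0^-)=1/(v\mu)$. We must subtract the contribution of any pole of $f_v$ in $(0,\lambda_-)$. Parametrize this interval by $t=\rho+u\in(\rho,\sqrt\rho)$. Then (14) gives
$$\gamma=\frac t{1-t},\qquad z=\frac{(1-t)u}{t},\qquad z^2\gamma'(z)=\frac{u^2}{\rho-t^2}.$$
The equation for a pole becomes $v=u/J$. It has one solution if $v<v_*$ and none otherwise. Thus $\tilde\varphi(v)=1/(v\mu)$ for $v\ge v_*$.

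For $v<v_*$, the pole contributes $1/\{v\mu+(1+v)z^2\gamma'\}$, so
$$\tilde\varphi(v)=\frac1{v\mu}-\frac1{v\mu+(1+v)z^2\gamma'}=\frac{J(J+u)}{\mu\{u(J+u)+\mu(\rho-t^2)\}}.$$
The expression in braces equals $(1-\rho-u)(\rho\mu+u^2)$, which gives (5).

This formula also shows that $\varphi$ is continuous on $[0,\infty]$, with $\varphi(\infty)=0$. Hence $\int v\varphi\,d\nu/\bar v$ has the same limit as (15). The original sequence was arbitrary, so b) follows.

The limit $\Gamma$ in c) follows from b), using the distributions $(1-\bar v/v)\delta_0+(\bar v/v)\delta_v$ for the lower bound. At $u=0$, the logarithmic derivative of (5) in $u$ is
$$\frac{1+2\mu-2\rho}{\rho\mu}+\frac1{1-\rho}=\frac{\mu(2-\rho)-(1-\rho)(2\rho-1)}{\rho\mu(1-\rho)}.$$
Thus $\Gamma>1$ when (6) fails.

Suppose that (6) holds. Then $\mu<1-\rho<\rho$. Using $J\le\rho\mu-(\rho-\mu)u$, we obtain
$$J(J+u)\le(\rho\mu)^2+\rho\mu(1+2\mu-2\rho)u\le(\rho\mu)^2\,\frac{1-\rho-u}{1-\rho}.$$
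Hence $\varphi(u/J)\le\varphi(0)\,\rho\mu/(\rho\mu+u^2)$. Since $\varphi$ decreases beyond $v_*$, this proves c). ∎

### 6.4. Treat sublinear rank

We prove Proposition 1. Here $\rho=0$, and $\pi_\perp$ is the limiting spectrum of the noise covariance. Let $b_+$ be its upper edge. As in [9, Section 5.1], the largest eigenvalue of the lower right $m\times m$ block of $S$ tends to $b_+$.

Interlacing and $k=o(d)$ give $\lambda_{k+1}\le b_++o_P(1)$ and $\lambda_k\ge b_+-o_P(1)$. The recovery therefore lies asymptotically between $\pi_\parallel((b_+,\infty))$ and $\pi_\parallel([b_+,\infty))$.

Following [9], put
$$A(x)=1-c\int\frac{v^2\,d\nu}{(x-v)^2},\qquad B(x)=1-c\int\frac{d\nu}{x-v},$$
and let $\alpha_0$ and $\beta_0$ be their largest real roots. By [9, Sections 5.3–5.6], the function $\Psi=-c/s_\perp$ increases from $\alpha_0$ to infinity on $(b_+,\infty)$, with $d\Psi/dz=c/A(\Psi)$. Lemma 1 gives
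$$s_\parallel=-\frac{c}{\Psi B(\Psi)}.$$
Thus $\pi_\parallel$ has mass above $b_+$ exactly when $A(\beta_0)>0$, and that mass is $A(\beta_0)/\{\beta_0B'(\beta_0)\}$. It has no atom at $b_+$, because $z-b_+=o(\Psi-\alpha_0)$ and $B$ has at most a simple zero at $\alpha_0$. This proves the formula. The comparison with homoscedastic noise is then [9, Corollary 2]. ∎

## 7. Discussion and extensions

The role of the average noise variance depends on the rank. With equal amplitudes, it gives an optimistic prediction for PCA at sublinear rank. At nearly full rank with $1<c\le2$, the same prediction is a sharp guarantee, and no estimator has a better worst-case guarantee. For $c>2$, the guarantee for unweighted PCA must be weakened to that of Theorem 3, while spherical PCA retains the homoscedastic one.

Two limitations remain. When $k$ and $d-k$ are both proportional to $d$, we identified the worst case only to first order in the noise level. We do not know whether (6) makes homoscedastic noise the worst case at every level. In addition, Lemma 2 uses Gaussianity. Extending Theorems 1–3 to other entry distributions would require another bound on the smallest eigenvalue of the signal block.
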